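# A Semicircle Law for Optimal Close Formation Flight in Lifting-Line Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best shape for a large close formation is determined, together with a controller that reaches it. The setting is $n$ identical fixed-wing UAVs at one altitude, with a prescribed minimum lateral spacing and steady, non-decaying wakes of lifting-line type. A formation is optimal if it maximizes the drag saving of its worst-off member. Every optimal formation, scaled by its width, is shown to converge in the mean to a semicircle, whatever the wing loading. More is proved for monotone wakes, which arise when the wings stay clear of the vortices. The optimum is then unique, the convergence is uniform, and the best V formation asymptotically guarantees exactly two thirds of the optimal saving. For a double-integrator model with quasi-steady wake forces, a controller without communication drives UAVs that start near their lanes to optimal formation from any streamwise positions. Its gains do not depend on $n$. For monotone wakes and bounded initial neighbour offsets and speeds, neither does the time needed to obtain nearly the optimal average saving.

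## I. Introduction

A wing placed in the upwash of another needs less thrust. The benefit is usually shared unevenly, and a fleet with equal fuel loads can stay together only as long as its worst-off member can fly. A design for many UAVs must therefore decide which shape gives every member the largest saving, and how that shape can be reached. The cooperative design of Zhang and Liu [1] takes the V as the optimal shape. It treats wake forces as disturbances with bounded derivatives, and obtains asymptotic tracking when those derivatives tend to zero. Wake forces depend on the positions of the UAVs, however, and this dependence is central to both questions.

Munk's stagger theorem [2] says that streamwise displacements redistribute induced drag without changing its total. Lissaman and Shollenberger [3] concluded from computations that equal sharing requires a vee, and Hummel [4] computed the distribution of savings for many shapes. The closest earlier work is that of Sugimoto [5]. He studied the existence, stability and self-organization of equal-drag formations of elliptically loaded wings, with prescribed thrust and fixed lateral spacing. His computed shapes resemble an inverted U. To the author's knowledge, neither the limit shape nor the loss incurred by a V has been determined.

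Work in control has considered other objectives. Shi and Hendrickx [6] give conditions under which echelons are neither Nash equilibria nor maximizers of the total benefit. Beaver et al. [7] obtain V formations from a constraint-driven rule, assuming in the analysis that each UAV feels at most one wake. Riehl et al. [8] design string-stable controllers for a prescribed echelon.

This paper keeps all pairwise interactions, including the upstream influence of each wing. Under the wake assumptions of Section III, there are three contributions.

1. Every optimal formation approaches the semicircle whose diameter is the width of the fleet. The convergence is in the mean in general, and uniform for monotone wakes (Theorem 3).
2. For monotone wakes, the best formation with two straight legs and one apex UAV guarantees a fraction of the optimum that tends to $2/3$ (Theorem 2).
3. In the double-integrator model, a local law with size-independent gains keeps the UAVs near their lanes and converges to the optimum. Nothing is assumed about the time derivatives of the wake forces. For monotone wakes and bounded initial neighbour offsets and speeds, the transient bound is also independent of size (Theorem 4).

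Theorem 1, on existence and uniqueness, is preparatory. It and the idea of self-organization under a common thrust law are close to [5]. The semicircle is suggested by the classical local induction principle, by which a vortex filament induces on itself a velocity proportional to its curvature times a large logarithm [9]. A related reduction of dipolar energies to perimeter appears in [10]. The proofs below do not rely on these results.

Section II collects three lemmas, and Section III states the model. Optimal formations are analyzed in Section IV. The controller is given in Section V and studied in Section VI. Section VII gives numerical values, and Section VIII concludes.

## II. Preliminaries

The UAVs are numbered $1,\dots,n$, with $n\ge2$. In sums over pairs $i<j$, the letter $k$ means $j-i$. Write
$$\lambda=\ln n,\qquad \nu_i=\min(i,n+1-i),\qquad \nu_{ij}=\max(\nu_i,\nu_j),\qquad \sigma(p)=\frac{p}{\sqrt{1+p^2}},$$
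and $\operatorname{osc}x=\max_i x_i-\min_i x_i$. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on the wake law. They may change from line to line.

**Lemma 1 (Barbalat [11]).** *If $\phi$ is uniformly continuous on $[0,\infty)$ and $\int_0^t\phi$ has a finite limit, then $\phi(t)\to0$.*

**Lemma 2 (Kamke [12]).** *Let $\Phi:\mathbb R^N\to\mathbb R^N$ be Lipschitz, with $\Phi_a(z)$ nondecreasing in $z_b$ for all $b\ne a$. If $\dot z\ge\Phi(z)$, $\dot{\underline z}=\Phi(\underline z)$ and $z(0)\ge\underline z(0)$ componentwise, then $z(t)\ge\underline z(t)$ for $t\ge0$.*

The third lemma is a weighted Poincaré inequality that gains a logarithm.

**Lemma 3.** *There is an absolute constant $C$ such that, for $n\ge16$ and $e\in\mathbb R^n$,*
$$\lambda\,\min_{\mu\in\mathbb R}\sum_i|e_i-\mu|\le C\sum_{i<j}\frac{\nu_{ij}}{k^2}|e_j-e_i| .$$

*Proof.* Let $M$ be the minimum on the left and $m=\lfloor n/2\rfloor$. Fix $k\le n/4$, and put $I_k=\{m+1,\dots,m+k\}$. Join each index to $I_k$ by steps of length $k$.

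A step $\{j,j+k\}$ with $j\le m$ is used by at most $(j+k)/k\le3\nu_{j+k}/k$ indices. A step with $j>m$ is used by at most $\nu_j/k$ indices. At most $2n/k$ paths end at each point of $I_k$. Taking $\mu$ to be the mean of $e$ over $I_k$ gives
$$M\le\frac3k\sum_j\nu_{j,j+k}|e_{j+k}-e_j|+\frac{2n}{k^2}\sum_{i,j\in I_k}|e_i-e_j| .$$

Divide by $k$ and sum over $k\le n/4$. The left side is then at least $\lambda M/2$, and the first term on the right has the required form. In the second term, $i,j\in I_k$ implies $n\le4\nu_{ij}$ and $k>|i-j|$. The bound $\sum_{k>|i-j|}k^{-3}\le|i-j|^{-2}$ for $i\neq j$ completes the proof. ∎

## III. Problem formulation

The minimum lateral spacing is the unit of length. UAV $i$ has forward coordinate $x_i$ and lateral coordinate $y_i$, and all UAVs have the same altitude. A formation is *admissible* if $y_{i+1}-y_i\ge1$ for all $i$.

Let $f(s,y)$ be the drag saving caused by a UAV that is $s$ ahead and $y$ to the side. UAV $i$ saves
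$$B_i=\sum_{j\ne i}f(x_j-x_i,|y_j-y_i|).$$

**Assumption 1.** For $y\ge1$,
$$f(s,y)+f(-s,y)=2w(y),\tag{1}$$
where $w$ is positive and strictly decreasing. For integers $k\ge1$, the function $f_k=f(\cdot,k)$ is $C^1$, vanishes at $-\infty$, and satisfies
$$\left|(k^2+s^2)^{3/2}f_k'(s)-1\right|\le C_0/k\qquad(s\in\mathbb R).\tag{2}$$

The wake is called *monotone* if, in addition, $f_k'>0$ for every $k$.

Condition (1) is Munk's theorem, and (2) is the Biot–Savart far field. To see that they describe lifting lines, let the normalized circulation $\gamma$ be any probability density on an interval of length $b$. Let $r\ge0$ be the core radius in the Biot–Savart kernel $\mathbf R/(|\mathbf R|^2+r^2)^{3/2}$. The bound and trailing vortices are equivalent to a doublet sheet behind the wing. Averaging its upwash against the loading of a second wing gives
$$f(s,y)=\int_{-\infty}^s\iint\frac{u^2+Y^2-2r^2}{(u^2+Y^2+r^2)^{5/2}}\,\gamma(\xi)\gamma(\eta)\,d\xi\,d\eta\,du,\qquad Y=y+\xi-\eta .\tag{3}$$
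The unit of drag is $L^2/(4\pi\rho V^2\ell_0^2)$, for lift $L$, air density $\rho$, speed $V$ and spacing $\ell_0$.

The integrand is even in $u$. Hence (1) holds, with $w(y)$ the average of $(Y^2-r^2)/(Y^2+r^2)^2$. Expansion for large $k$ gives (2), provided that $r>0$ or $b<1$. Two cases result.

- If $1-b>2r$, Assumption 1 holds and the wake is monotone.
- If $r>0$ and the tips are closer or overlap, monotonicity may fail. Assumption 1 still holds whenever $w$ is positive and strictly decreasing on $[1,\infty)$.

Put $w_k=w(k)$ and $W=\sum_{k\ge1}w_k$. Integrating (2) gives, for $s,s'\in[-\infty,\infty]$,
$$f_k(s')-f_k(s)=\frac{\sigma(s'/k)-\sigma(s/k)}{k^2}\,(1+\vartheta),\qquad|\vartheta|\le C_0/k .\tag{4}$$
In particular,
$$k^2w_k=1+O(1/k),\qquad w_k\ge c/k^2,\qquad |f_k(-s)|\le \frac{C}{k^2+s^2}\quad(s\ge0).\tag{5}$$

A formation is *tight* if all lateral gaps equal $1$. We then take $y_i=i-(n+1)/2$ and write $B_i(x)$. By (1), the mean saving of every tight formation is
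$$\bar B_n=\frac2n\sum_{k<n}(n-k)w_k=2W-\frac2n\sum_{k\ge1}\min(k,n)\,w_k=2W-\frac{2\lambda+O(1)}n .\tag{6}$$

**Definition 1.** An admissible formation is *optimal* if it maximizes $\min_iB_i$. A tight formation is *balanced* if $B_i(x)=\bar B_n$ for all $i$.

**Definition 2.** A *V formation* is a tight formation with $x_i=x_m-P_1(m-i)$ for $i\le m$ and $x_i=x_m-P_2(i-m)$ for $i\ge m$. The apex $m\in\{1,\dots,n\}$ and the slopes $P_1,P_2\in\mathbb R$ are arbitrary, so echelons and the line abreast are included.

For control, the feedback-linearized outer-loop model of [1] is used, in a frame moving straight ahead at a reference speed:
$$\ddot x_i=u_{xi}+d_{xi},\qquad\ddot\zeta_i=u_{\perp i}+d_{\perp i}.\tag{7}$$
Here $\zeta_i\in\mathbb R^2$ is the lateral and vertical deviation from the $i$-th lane of a tight formation. In level flight, $-u_{xi}$ is the thrust saved per unit mass relative to steady solo flight at the same speed.

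**Assumption 2.** The wake accelerations are
$$(d_{xi},d_{\perp i})=\sum_{j\ne i}G_{j-i}(x_j-x_i,\zeta_j-\zeta_i).$$
The maps $G_k$ are $C^1$ on $\mathbb R\times\{|\zeta|\le2\varepsilon_0\}$ for some $\varepsilon_0>0$, and
$$\Gamma:=\sum_{k\ne0}\big(\sup|G_k|+\sup\|DG_k\|\big)<\infty .$$
The forward component of $G_k(s,0)$ is $\beta f_{|k|}(s)$, where $\beta>0$.

The summability reflects the $O(k^{-2})$ lateral decay of a wake and its gradient. The model neglects wake delay, and the dependence of the wake on speed and attitude.

## IV. Optimal formation planning

### A. The optimal saving

For $x\in\mathbb R^n$ let $S_t=\{i:x_i>t\}$, and define
$$q(m)=\Big(1-\frac mn\Big)\ln(1+m),\qquad Q(x)=\int_{\mathbb R}q(|S_t|)\,dt,$$
$$U(x)=\bar B_n\sum_ix_i-2\sum_{i<j}w_k\min(x_i,x_j).$$

**Lemma 4.** *Under Assumption 1, $U(x)\ge cQ(x)$. Also, $Q(x)\ge(\ln2)\operatorname{osc}x/n$.*

*Proof.* The second claim holds because $q(m)\ge(\ln 2)/n$ for $0<m<n$.

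Both $U$ and $Q$ are translation invariant, so assume $\min_i x_i=0$. Then
$$U(x)=\int_0^\infty\Big(\bar B_n|S_t|-2\sum_{i<j,\ i,j\in S_t}w_k\Big)dt .$$
Since $w_k$ decreases, the inner sum over a set of $m\ge1$ indices is largest when they are consecutive. By (6), the integrand is therefore at least
$$m(\bar B_n-\bar B_m)=2\sum_{k\ge1}w_k\Big[\min(k,m)-\frac mn\min(k,n)\Big].$$
Every bracket is nonnegative. The terms with $k\le m$ sum to $2(1-m/n)\sum_{k\le m}kw_k\ge cq(m)$. ∎

**Theorem 1.** *Under Assumption 1, the largest value of $\min_iB_i$ over admissible formations is $\bar B_n$. The optimal formations are exactly the balanced ones, and at least one exists. For a monotone wake it is unique up to translation.*

*Proof.* By (1), the mean saving is $(2/n)\sum_{i<j}w(y_j-y_i)$. This is at most $\bar B_n$, with equality only for tight formations. It remains to study the balanced ones.

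Let $F_k(s)=\int_{-\infty}^sf_k$, which is finite by (5), and set
$$E(x)=\bar B_n\sum_ix_i+\sum_{i<j}\big[F_k(x_j-x_i)-2w_kx_j\big].$$
By (1),
$$\partial E/\partial x_i=\bar B_n-B_i(x).\tag{8}$$
Since $F_k(s)-F_k(-s)=2w_ks$, one also has
$$E(x)=U(x)+\sum_{i<j}F_k(-|x_j-x_i|).$$
For fixed $n$ the last sum is bounded. By Lemma 4, the translation-invariant function $E$ tends to infinity with $\operatorname{osc}x$. It has a minimizer, which is balanced by (8).

The Hessian of $E$ is the form $v\mapsto\sum_{i<j}f_k'(x_j-x_i)(v_j-v_i)^2$. For a monotone wake, $E$ is thus strictly convex modulo translations, which gives uniqueness. ∎

**Remark 1.** The bound on the mean saving holds at every instant. Leader rotation through admissible formations therefore cannot give every UAV a time-averaged saving above $\bar B_n$. A balanced formation attains this value with no rotation.

### B. The best V formation

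**Theorem 2.** *Suppose Assumption 1 holds and the wake is monotone. Let $V_n$ be the supremum of $\min_iB_i$ over V formations. Then*
$$\frac43W-\frac Cn\le V_n\le\frac43\sum_{k<n}w_k .$$
*Consequently $V_n/\bar B_n\to2/3$.*

*Proof.* For $k<m$, UAV $1$ receives $f_k(kP_1)$ from UAV $1+k$, and the apex receives $f_k(-kP_1)$ from UAV $m-k$. These two terms sum to $2w_k$. For $k\ge m$, UAV $1$ receives at most $2w_k$ from UAV $1+k$, because $0<f_k<2w_k$.

Hence $B_1$, plus what the apex receives from lower indices, is at most $2\sum_{k<n}w_k$. Adding the same bound for the other leg gives
$$B_1+B_m+B_n\le4\sum_{k<n}w_k,$$
which proves the upper bound.

The continuous function $\varphi(P)=\sum_kf_k(-kP)$ decreases from $W$ to $0$ on $[0,\infty)$. Choose $P$ with $\varphi(P)=2W/3$, and take $P_1=P_2=P$ and $m=\lceil n/2\rceil$.

If $|i-m|\le n/4$, UAV $i$ has at least $n/4-1$ UAVs on each side. One that is $k$ lanes away is at most $kP$ behind it, so $B_i\ge2\varphi(P)-C/n$.

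If $|i-m|>n/4$, the UAVs ahead on its own leg give $B_i\ge2W-\varphi(P)-C/n$. Both bounds equal $4W/3-C/n$. The limit follows from (6). ∎

### C. The semicircle law

Define a semicircle and a slightly larger arc by
$$h_i=\sqrt{(n/2)^2-y_i^2},\qquad\tilde h_i=\sqrt{(n/2+n/\lambda)^2-y_i^2}.$$
The next lemma shows that the semicircle is almost balanced.

**Lemma 5.** *Suppose Assumption 1 holds and the wake is monotone. For large $n$ and all $i$,*
$$-\frac Cn\le B_i(h)-\bar B_n\le\frac Cn\Big(1+\ln\frac n{\nu_i}\Big),\tag{9}$$
$$B_i(\tilde h)-\bar B_n\le\frac{C\ln\lambda}n .\tag{10}$$

*Proof.* Let $a\in\{0,n/\lambda\}$, $R=n/2+a$ and $g_j=\sqrt{R^2-y_j^2}$. Choose $\alpha_j\in(0,\pi)$ such that
$$t_j:=R+y_j=j-\tfrac12+a=R(1-\cos\alpha_j),\qquad g_j=R\sin\alpha_j .$$
By symmetry, assume $i\le(n+1)/2$. Then $i/2\le t_i\le R$ and $g_i^2\ge Rt_i$.

For $k=|j-i|\ge1$, the slope of the chord satisfies
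$$\sigma_{ij}:=\sigma\Big(\frac{g_j-g_i}{j-i}\Big)=\cos\frac{\alpha_i+\alpha_j}2 .$$
Thus $1-\sigma_{ij}$ lies between $t_i/R$ and $t_j/R$. Moreover,
$$1-\frac{t_i+t_j}{2R}=\sigma_{ij}\cos\frac{\alpha_i-\alpha_j}2,\qquad |g_j-g_i|\le \frac{2Rk}{g_i}.$$
It follows that
$$\Big|\sigma_{ij}-1+\frac{t_i+t_j}{2R}\Big|\le\sin^2\frac{\alpha_i-\alpha_j}2=\frac{k^2+(g_j-g_i)^2}{4R^2}\le\frac{2k^2}{Rt_i}.\tag{11}$$

Write $2W-B_i(g)=\sum_{k\ge1}T_k$, where $T_k$ is $2w_k$ minus the savings received from UAVs $k$ lanes away. For $k<i$ there are two such UAVs. By (1), (4) and (11),
$$T_k=f_k(g_i-g_{i-k})-f_k(g_{i+k}-g_i)=\Big(\frac1{Rk}+O\Big(\frac1{Rt_i}\Big)\Big)\big(1+O(1/k)\big).$$
Therefore
$$\sum_{k<i}T_k=\frac{\ln i+O(1)}R .\tag{12}$$
For $i\le k\le n-i$, one has $T_k=k^{-2}(1-\sigma_{i,i+k})(1+\vartheta)$ with $|\vartheta|\le C_0/k$. For $k>n-i$, one has $T_k=2w_k$. All terms with $k\ge i$ are nonnegative by monotonicity.

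If $a=0$, then $1-\sigma_{i,i+k}\le(i+k)/R$, so
$$0\le\sum_{k\ge i}T_k\le\frac{\ln(n/i)+C}R .$$
Together with (12), (6) and $R=n/2$, this proves (9).

If $a=n/\lambda$, then $T_k\ge a/(2Rk^2)$ for $k\ge\max(i,2C_0)$. Using $\ln u\le cu+C$ with $u=a/i$ gives
$$2W-B_i(\tilde h)\ge\frac{\ln i+ca/i-C}R\ge\frac{\ln a-C}R\ge\frac{2\lambda-C\ln\lambda}n .$$
With (6), this proves (10). ∎

**Theorem 3.** *Suppose Assumption 1 holds. Every optimal formation of $n\ge2$ UAVs can be translated so that*
$$\frac1n\sum_i\frac{|x_i-h_i|}n\le\frac C{(\ln n)^{1/2}} .\tag{13}$$
*If the wake is monotone, then also*
$$\max_i\frac{|x_i-h_i|}n\le\frac C{(\ln n)^{1/6}} .\tag{14}$$

*Proof.* By Theorem 1, $x$ is balanced. Put $e=x-h$.

*Step 1: a bound on the depth.* Multiply $B_i(x)=\bar B_n$ by $x_i$ and sum. With $\Delta=|x_j-x_i|$, the pair $i<j$ contributes $2w_k\min(x_i,x_j)+\Delta f_k(-\Delta)$ to the left side. Lemma 4 and (5) give
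$$cQ(x)\le U(x)=\sum_{i<j}\Delta f_k(-\Delta)\le C\sum_{i<j}\frac1k\le Cn\lambda .\tag{15}$$
This bounds $\operatorname{osc}x$ for each $n$. It therefore suffices to treat large $n$.

*Step 2: the residual of the semicircle.* Introduce the reference wake
$$f^0(s,y)=w(y)\Big(1+\sigma\big(s\sqrt{w(y)}\big)\Big),\qquad (f_k^0)'(s)=(s^2+1/w_k)^{-3/2}.$$
By (5), it satisfies Assumption 1 with the same $w$, and $(f_k^0)'(s)\ge c(k^2+s^2)^{-3/2}$. The difference $f_k-f_k^0$ is odd. Applying (4) to both laws on $(-\infty,-|s|]$ yields
$$|f_k(s)-f_k^0(s)|\le\frac C{k(k^2+s^2)} .\tag{16}$$

Let $r_i=B_i^0(h)-\bar B_n$, where $B^0_i$ is computed from $f^0$. Then $\sum_ir_i=0$. By (9),
$$\sum_i|r_i|\le C,\qquad -C/n\le r_i\le C\lambda/n .$$
For any set $S$ of $m$ indices, these facts bound $\sum_{i\in S}r_i$ by

- $Cm\lambda/n$ if $m<\sqrt n$;
- $C$ if $\sqrt n\le m\le n/2$;
- $C(1-m/n)$ if $m>n/2$, by passing to the complement.

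In each case the bound is at most $Cq(m)/\lambda$. By (15),
$$\sum_ir_ix_i=\int_{\mathbb R}\sum_{i\in S_t}r_i\,dt\le\frac{CQ(x)}\lambda\le Cn .$$
Since $|h_i|\le n/2$, it follows that $\sum_ir_ie_i\le Cn$.

*Step 3: convergence in the mean.* For $i<j$ write $s=x_j-x_i$ and $\bar s=h_j-h_i$. Since $r_i=B_i^0(h)-B_i(x)$, (1) gives
$$\sum_ir_ie_i=\sum_{i<j}\big(f_k(s)-f_k^0(\bar s)\big)(s-\bar s).$$
By (16), replacing $f_k(s)$ by $f_k^0(s)$ changes each term by at most $C(k^{-2}+k^{-3}|\bar s|)$. These changes sum to $O(n)$, because $\sum_i|h_{i+k}-h_i|\le kn$. Thus
$$\sum_{i<j}D_{ij}\le Cn,\qquad D_{ij}:=\big(f_k^0(s)-f_k^0(\bar s)\big)(s-\bar s)\ge0 .\tag{17}$$

Let $u=|e_j-e_i|=|s-\bar s|$ and $\ell=\sqrt{k^2+\bar s^2}$. Within distance $\ell$ of $\bar s$, one has $(f_k^0)'\ge c/\ell^3$. Hence $D_{ij}\ge cu\min(u,\ell)/\ell^3$. For $0<\tau\le1$, considering $u\le\tau\ell$ and $u>\tau\ell$ separately gives
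$$\frac u{\ell^2}\le\frac\tau k+\frac{CD_{ij}}\tau .$$
Also $h_i^2\ge n\nu_i/4$ and $|h_j^2-h_i^2|\le nk$, so
$$\ell^2\le5nk^2/\nu_{ij}.\tag{18}$$
Take $\tau=\lambda^{-1/2}$, sum over pairs, and use (17):
$$\sum_{i<j}\frac{\nu_{ij}}{k^2}|e_j-e_i|\le Cn\Big(\tau n\lambda+\frac n\tau\Big)\le Cn^2\sqrt\lambda .$$
Lemma 3 now proves (13), after a translation.

*Step 4: uniform convergence.* Let the wake be monotone. Put $\theta=A\lambda^{-1/6}$ and $N=\theta^2n$, where $A$ is a large constant to be fixed. Below, $C$ and $c$ do not depend on $A$, and $n$ is large in terms of $A$. In particular, $\theta\le1/2$.

By (13), at most $CN/A^3$ indices have $|e_j|>\theta n$. For a given $i\le(n+1)/2$, call a positive integer $k$ *good* if
$$2C_0\le k\le N\qquad\text{and}\qquad|e_{i+k}|\le\theta n .$$
All but $CN/A^3$ of the positive integers $k\le N$ are good. For good $k$ and $j=i+k$, one has $\nu_{ij}\ge k$. Both $|h_j-h_i|$ and $|\tilde h_j-\tilde h_i|$ are at most $\sqrt{nk}\le\theta n$. By reflection, each extremum below may be assumed to occur at an index $i\le(n+1)/2$.

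Suppose first that $e_i=\min e<-3\theta n$. Then $x_j-x_i\ge h_j-h_i$ for every $j$, so every term of $B_i(x)-B_i(h)$ is nonnegative. For good $k$ one has $e_j-e_i\ge2\theta n\ge\ell$. By (2) and (18), the corresponding term is at least $c/\ell^2\ge c/(nk)$. Therefore
$$\bar B_n-B_i(h)\ge\frac cn\sum_{k\text{ good}}\frac1k\ge\frac cn\ln\frac{A^3}C .$$
Fix $A$ so large that this contradicts (9) and at least $N/2$ integers are good.

Suppose next that $\max e>5\theta n$. Since $0\le\tilde h-h\le n\sqrt{2/\lambda}\le\theta n$, the maximum of $x-\tilde h$ exceeds $4\theta n$. Let it occur at $i$. Every term of $B_i(\tilde h)-B_i(x)$ is then nonnegative.

For good $k$ one has $y_j\le n/4$, and hence $\tilde h_j-\tilde h_i\ge-k$. On the other hand,
$$x_j-x_i\le\theta n+\theta n-4\theta n\le-2k .$$
The corresponding term is at least $f_k(-k)-f_k(-2k)\ge c/k^2$. Therefore
$$B_i(\tilde h)-\bar B_n\ge\frac cN=\frac{c\lambda^{1/3}}{A^2n},$$
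which contradicts (10) for large $n$. Hence $\max_i|e_i|\le5\theta n$, which proves (14). ∎

## V. Formation control without communication

The optimal shape does not have to be computed. The controller regulates the lane and the forward speed of each UAV, and leaves its forward position free.

### A. Lane keeping

The transverse channels use an uncertainty and disturbance estimator [13], in the form adopted in [1]:
$$u_{\perp i}=u_{0i}-\hat d_i,\qquad u_{0i}=-K_p\zeta_i-K_v\dot\zeta_i,\qquad\hat d_i=\frac1{\mathcal T}\Big(\dot\zeta_i(t)-\dot\zeta_i(0)-\int_0^tu_{0i}\Big),\tag{19}$$
with $K_p,K_v,\mathcal T>0$. Let $\chi$ be the impulse response of $1/(s^2+K_vs+K_p)$, and put $H=\|\chi\|_{L^1}+\|\dot\chi\|_{L^1}$. Let $\zeta_i^0$ solve $\ddot\zeta+K_v\dot\zeta+K_p\zeta=0$ with the initial data of $\zeta_i$.

### B. Thrust law

Every UAV applies
$$u_{xi}=-K\dot x_i .\tag{20}$$
A UAV with a smaller saving flies more slowly and falls back into the upwash of its neighbours.

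For a lane tolerance $\varepsilon\in(0,\varepsilon_0]$, choose the gains so that
$$K\ge2\sqrt\Gamma,\qquad2\Gamma H\mathcal T<\min\Big\{\varepsilon,\frac1{1+2\Gamma/K}\Big\}.\tag{21}$$
These conditions do not involve $n$, and they require only an upper bound on $\Gamma$.

## VI. Stability analysis

**Theorem 4.** *Suppose Assumptions 1 and 2 and condition (21) hold, and $\sup_{t\ge0}|\zeta_i^0(t)|\le\varepsilon/2$ for all $i$. For every $n\ge2$ and all $x(0),\dot x(0)$, the closed loop (7), (19), (20) has the following properties.*

1. *The solution exists for all $t\ge0$, and $|\zeta_i(t)|<\varepsilon$.*
2. *As $t\to\infty$, $\zeta_i\to0$ and $-u_{xi}\to\beta\bar B_n$ for every $i$. Modulo translation, $x(t)$ approaches the set of optimal formations.*
3. *Suppose also that the wake is monotone, and that $|x_{i+1}(0)-x_i(0)|\le P$ and $|\dot x_i(0)|\le P$ for all $i$. Then, for every $i$ and $t\ge2$,*
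$$\frac1t\int_0^t(-u_{xi})\ge\beta\bar B_n-2\Gamma\varepsilon-C_1\sqrt{\frac{\ln t}t},\tag{22}$$
*where $C_1$ depends on $P$, $K$ and the wake model, but not on $n$.*

*Proof.* *Part 1.* Let $\tilde d_i=d_{\perp i}-\hat d_i$. By (19), $\mathcal T\dot{\hat d}_i=\tilde d_i$ and $\hat d_i(0)=0$. As long as all $|\zeta_j|\le\varepsilon$, one has $|d_{\perp i}|\le\Gamma$, and hence $|\hat d_i|\le\Gamma$. Since $\chi(0)=0$,
$$\zeta_i=\zeta_i^0+\chi*\tilde d_i=\zeta_i^0+\mathcal T\dot\chi*\hat d_i .\tag{23}$$
Thus $|\zeta_i|\le\varepsilon/2+\mathcal TH\Gamma<\varepsilon$, so the tolerance is never reached. The system is linear apart from bounded wake terms, so the solution is global.

*Part 2.* Put $\delta_i=d_{xi}-\beta B_i(x)$ and $v_i=\dot x_i-\beta\bar B_n/K$. By (8),
$$\dot v=-Kv-\beta\nabla E(x)+\delta .\tag{24}$$
Let $d$ stack all the wake accelerations. Assumption 2 and the triangle inequality give, in Euclidean norms,
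$$\|\delta\|\le2\Gamma\|\zeta\|,\qquad\|\dot d\|\le2\Gamma(\|v\|+\|\dot\zeta\|).\tag{25}$$
Write $\|\cdot\|_T$ for the norm of $L^2(0,T)$, and $Z_T=\|\zeta\|_T+\|\dot\zeta\|_T$. Constants $C'$ may depend on $n$, the gains and the initial state, but not on $T$.

Take $\mathbb V=\frac12\|v\|^2+\beta(E-\min E)$. The entries of $\nabla E$ sum to zero, so $\dot{\mathbb V}=-K\|v\|^2+v^{\mathsf T}\delta$. Hence
$$\mathbb V(T)+\frac K2\|v\|_T^2\le\mathbb V(0)+\frac{\|\delta\|_T^2}{2K},\qquad\|v\|_T\le C'+\frac{2\Gamma}KZ_T .\tag{26}$$
The equation $\dot{\tilde d}=-\tilde d/\mathcal T+\dot d_\perp$ gives $\|\tilde d\|_T\le C'+\mathcal T\|\dot d\|_T$. Combining this with (23), (25) and (26) yields
$$Z_T\le C'+H\|\tilde d\|_T\le C'+2\Gamma H\mathcal T\Big(1+\frac{2\Gamma}K\Big)Z_T .$$

By (21), $Z_T$ is bounded. Therefore $\zeta,\dot\zeta,v\in L^2(0,\infty)$, and $\mathbb V$ is bounded. These three signals and their derivatives are bounded, since they solve stable linear equations with bounded inputs. Lemma 1, applied to their squared norms, shows that they tend to zero.

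By (25), $\dot d$ is bounded. Thus $\dot v_i=-Kv_i+d_{xi}-\beta\bar B_n$ is uniformly continuous, and Lemma 1 gives $\dot v\to0$. Then (24) gives $\nabla E(x)\to0$.

Since $E(x(t))$ is bounded, so is $\operatorname{osc}x(t)$. Every limit point modulo translation is balanced, and hence optimal. Finally, $-u_{xi}=Kv_i+\beta\bar B_n\to\beta\bar B_n$.

*Part 3.* The argument uses the order preserved by overdamped second-order networks, as in [14]. With $\xi_j=x_j+2\dot x_j/K$,
$$\dot x_j=\frac K2(\xi_j-x_j),\qquad\dot\xi_j=\frac K2(x_j-\xi_j)+\frac2K\big(\beta B_j(x)+\delta_j\big).\tag{27}$$

Choose a block $I$ of $m$ consecutive indices containing $i$, with $2\le m\le n$. Form a comparison system on $I$ by deleting all savings received from outside $I$ and replacing $\delta_j$ by $-2\Gamma\varepsilon$. Since $f_k>0$ and $|\delta_j|\le2\Gamma\varepsilon$, the true solution is a supersolution of this system. The comparison system satisfies Lemma 2, because $f_k'>0$ and
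$$\frac K2-\frac{2\beta}K\sum_{l\in I\setminus\{j\}}f'_{|l-j|}(x_l-x_j)\ge\frac K2-\frac{2\Gamma}K\ge0 .$$

Let $x^{(m)}$ be the balanced formation of $m$ UAVs, placed on $I$. For every constant $\mu$, the comparison system has the solution
$$\underline x_j=x_j^{(m)}+\mu+\omega t,\qquad\underline\xi_j=\underline x_j+\frac{2\omega}K,\qquad K\omega=\beta\bar B_m-2\Gamma\varepsilon .$$
Choose the largest $\mu$ for which this solution starts below $(x,\xi)$ on $I$. By (14), $\operatorname{osc}x^{(m)}\le Cm$. The initial bounds therefore give $\underline x_i(0)\ge x_i(0)-C_2m$, with $C_2$ independent of $m$ and $n$.

Lemma 2 now yields
$$\int_0^t(-u_{xi})=K\big(x_i(t)-x_i(0)\big)\ge(\beta\bar B_m-2\Gamma\varepsilon)t-KC_2m .$$
Take $m=\min\{n,\lceil\sqrt{t\ln t}\,\rceil\}$. Either $m=n$, or (6) gives
$$\bar B_n-\bar B_m\le\frac{C\ln m}m\le C\sqrt{\frac{\ln t}t}.$$
In both cases (22) follows. ∎

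**Remark 2.** The limiting speed exceeds the reference speed by $\beta\bar B_n/K$, which is bounded uniformly in $n$. Part 1 excludes collisions if the lane spacing exceeds the physical span by $2\varepsilon$. Collision avoidance for narrower lanes is not addressed.

## VII. Numerical examples

Take lanes one wingspan apart, and represent each wing by the usual horseshoe vortex of relative span $b=\pi/4$, with $r=0$. This wake is monotone, and (3) gives
$$w_k=-\frac1{b^2}\ln\Big(1-\frac{b^2}{k^2}\Big),\qquad W=\frac1{b^2}\ln\frac{\pi b}{\sin\pi b}.$$
One unit of saving is one eighth of the solo induced drag of an elliptically loaded wing. The table evaluates Theorems 1 and 2 for the worst-off UAV, as a percentage of that drag.

| $n$ | 5 | 10 | 25 | $\infty$ |
|---|---|---|---|---|
| Optimal formation | 36.6 | 44.4 | 50.3 | 55.7 |
| Upper bound for every V | 33.4 | 35.4 | 36.5 | 37.1 |

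The advantage over the V is already present for five UAVs. The semicircle, in contrast, is an asymptotic description with only logarithmic error bounds. For a given $n$, the exact shape is found by minimizing $E$ or by running the controller.

## VIII. Conclusions

For identical coplanar UAVs with lifting-line wakes satisfying Assumption 1, the formations that maximize the smallest drag saving converge in the mean to a semicircle. For monotone wakes the convergence is uniform, and the guaranteed saving is asymptotically 50% larger than that of the best V. In the quasi-steady double-integrator model, lane keeping and a common thrust law reach the optimum with gains independent of the fleet size. Wake decay, turbulence, maneuvers and input limits lie outside these results. Decay in particular violates (1), and may change the optimal shape when the formation is as long as its wakes.
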